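# First-Fit Is an Optimal Fitting Strategy, up to a Constant Factor, for Deadline-Monotonic Packing of Sporadic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deadline-monotonic partitioning is a standard method for assigning sporadic real-time tasks to identical processors. It considers the tasks in order of relative deadline, allocates a new processor only when no allocated one accepts the current task, and otherwise lets a *fitting strategy* choose. When the number of processors is to be minimized, best-fit and worst-fit are known to lose a factor of $\Omega(N)$ on $N$ tasks, while first-fit was left open. This paper asks how good the best possible fitting strategy is. We prove that first-fit has approximation factor $O(\min\{N^{1/3},M^*\})$ for arbitrary-deadline task sets, where $M^*$ is the optimal number of processors. For $x\ge16$, its factor is also $O(\log x/\log\log x)$ if all ratios of period to relative deadline are at most $x$, or if all densities are at most $1-1/x$. In the worst case, no fitting strategy improves on any of these bounds by more than a constant factor, even for constrained deadlines and with the whole input known in advance. The results hold for every safe schedulability test that is at least as permissive as the linear test of Fisher, Baruah, and Baker, including the exact tests.

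**Keywords:** multiprocessor partitioned packing, fitting strategies, approximation factors

## 1 Introduction

Recurrent work in a real-time system is commonly described by sporadic tasks [14]. A task $\tau_i$ releases jobs at least $T_i$ time units apart, and each job needs up to $C_i$ units of execution within $D_i$ time units of its release. Under *partitioned scheduling*, every task is bound to one processor. Each processor then runs a uniprocessor policy, usually either the optimal earliest-deadline-first (EDF) policy [13] or a fixed-priority policy.

Finding a partition generalizes bin packing, and even the feasibility of one processor is co$\mathcal{NP}$-hard to decide [9]. Efficient algorithms are therefore evaluated by the extra speed or the extra processors that they need. The second measure gives the *multiprocessor partitioned packing problem*, which is the subject of this paper.

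The *deadline-monotonic (DM) partitioning* algorithm of Baruah and Fisher [1, 2] assigns the tasks greedily, from the shortest relative deadline to the longest. When several processors accept a task, a fitting strategy decides among them. The following speed-up bounds on $M$ processors do not depend on this decision. Chen and Chakraborty [7] proved a factor of $3-1/M$, which Han et al. [11] lowered to $2.5556-1/M$ for constrained deadlines. Chen [5] proved $3-1/M$ for the fixed-priority version of Fisher, Baruah, and Baker [10]. He also remarked that no theoretical advantage of first-fit had been shown for constrained or arbitrary deadlines.

For the packing problem, Chen, Bansal, Chakraborty, and von der Brüggen [6] gave guarantees in terms of
$$\lambda=\max_i\max\Big\{\frac{T_i}{D_i},1\Big\}\qquad\text{and}\qquad\gamma=\max_i\frac{C_i}{\min\{T_i,D_i\}}.$$
They obtained a factor of $2\lambda$ by a reduction to bin packing, and an asymptotic factor of $2/(1-\gamma)$ for DM partitioning with any strategy. They also showed that best-fit and worst-fit can use $N/2$ processors where two suffice. For first-fit on general instances, they left both the upper and the lower bound open.

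Their examples for best-fit and worst-fit exploit poor choices by the strategy. This raises a broader question: *how well can DM partitioning perform if its choices are made as well as possible?* We answer this question up to constant factors, and settle the case of first-fit along the way.

The closest other work is by Berger, Rouhani, and Schröder [4] on fixed-order scheduling with deadlines. They prove that first-fit is a 2-approximation in several special cases. Their constraint has the form of the utilization condition in Lemma 2 below. Sporadic tasks must also satisfy a condition on execution times, and our lower bound uses the interaction of the two. Classifying work by relative slack, as we do, is familiar from online machine minimization [8, 12]. We also use the linear bound for first-fit coloring of interval graphs [15, 16].

Table 1 summarizes the results. Logarithms are binary. We write $f(x)=\log x/\log\log x$ for $x\ge16$, and $f(x)=2$ for $x<16$.

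| | in terms of $N$ | in terms of $M^*$ | in terms of $\gamma$ | in terms of $\lambda$ |
|---|---|---|---|---|
| reduction to bin packing | | | | at most $2\lambda$ [6] |
| DM, best-fit or worst-fit | at least $N/4$ [6] | unbounded for $M^*=2$ [6] | asymptotically at most $\frac2{1-\gamma}$ [6] | |
| DM, first-fit $^\sharp$ | $O(N^{1/3})$ | $O(M^*)$ | $O(f(\frac1{1-\gamma}))$ | $O(f(\lambda))$ |
| DM, every strategy $^\sharp$ | $\Omega(N^{1/3})$ | $\Omega(M^*)$ | $\Omega(f(\frac1{1-\gamma}))$ | $\Omega(f(\lambda))$ |

**Table 1.** Worst-case approximation factors for the packing problem. Rows with $\sharp$ are proved here.

**Our Contributions.** On the positive side, Section 4 shows that first-fit DM partitioning has approximation factor
$$O\Big(\min\Big\{N^{1/3},\ M^*,\ f(\lambda),\ f\big(\tfrac1{1-\gamma}\big)\Big\}\Big)$$
for arbitrary deadlines, where the last term is omitted if $\gamma=1$. The dependence on $\lambda$ and on $1/(1-\gamma)$ thus drops from linear in [6] to sublogarithmic. Moreover, first-fit uses $O((M^*)^2)$ processors regardless of the number of tasks, which separates it from best-fit and worst-fit.

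On the negative side, Section 5 constructs constrained-deadline task sets on which every fitting strategy allocates the same number of processors. These match all four bounds up to constant factors. Both results hold for all *admissible* schedulability tests (Definition 3). Hence neither an exhaustive search over the fitting decisions nor an exact test improves the order of the worst-case factor.

## 2 System Model

### 2.1 Task and Platform Model

The input is a set $\mathbf T=\{\tau_1,\dots,\tau_N\}$ of independent sporadic tasks, to be scheduled preemptively on identical processors. Task $\tau_i$ has execution time $C_i$, period $T_i$, and relative deadline $D_i$, with $0<C_i\le\min\{T_i,D_i\}$. Its deadline is *constrained* if $D_i\le T_i$. In an *arbitrary-deadline* task set, no such relation is assumed. Tasks are indexed so that $D_1\le\dots\le D_N$, and the words *earlier*, *first*, and *last*, when applied to tasks, refer to this order.

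The *density* of $\tau_i$ is $C_i/\min\{T_i,D_i\}$. Its *utilization*, *slack*, and *relative slack* are
$$u_i=C_i/T_i,\qquad s_i=D_i-C_i,\qquad\rho_i=s_i/D_i.$$
For $\mathbf X\subseteq\mathbf T$, let $C(\mathbf X)$ and $U(\mathbf X)$ be the total execution time and the total utilization, and let $\mathbf X^{<j}=\{\tau_i\in\mathbf X:i<j\}$. We set $\kappa=\min\{\lambda,1/(1-\gamma)\}$, with $\kappa=\lambda$ if $\gamma=1$.

### 2.2 Problem Definition

A set of tasks is *feasible* if EDF meets all its deadlines on one processor. Subsets of feasible sets are feasible.

**Definition 1.** The *multiprocessor partitioned packing problem* asks for a partition of $\mathbf T$ into as few feasible sets as possible. The minimum number is denoted by $M^*$.

An algorithm has *approximation factor* $r$ on a class of task sets if it uses at most $rM^*$ processors on each of them. The factor is *asymptotic* if an additive term that depends only on the class is allowed.

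### 2.3 Demand Bound Function

The demand bound function of $\tau_i$ is
$$\mathrm{dbf}(\tau_i,t)=\max\Big\{0,\Big\lfloor\frac{t-D_i}{T_i}\Big\rfloor+1\Big\}\,C_i.$$
A set $\mathbf X$ is feasible if and only if $\sum_{\tau_i\in\mathbf X}\mathrm{dbf}(\tau_i,t)\le t$ for all $t\ge0$ [3]. This implies $U(\mathbf X)\le1$, as well as the following two conditions.

**Lemma 2.** *Let $\mathbf X$ be feasible and $\tau_j\in\mathbf X$. Then $C(\mathbf X^{<j})\le s_j$. In particular, $C(\mathbf X)$ is at most the deadline of the last task of $\mathbf X$. If $\mathbf X$ has constrained deadlines, then also $U(\mathbf X^{<j})\le2\rho_j$.*

**Proof.** Feasibility at $t=D_j$ gives $\sum_{\tau_i\in\mathbf X^{<j}}\mathrm{dbf}(\tau_i,D_j)\le s_j$. Each summand equals $n_iC_i$ for an integer $n_i\ge1$ with $D_j<D_i+n_iT_i$. This proves the first claim. If $D_i\le T_i$, then $D_j<2n_iT_i$, so $n_iC_i>u_iD_j/2$. ∎

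## 3 Deadline-Monotonic Partitioning

We use the packing version of the algorithm from [6], with the schedulability test as a parameter.

> **Algorithm 1: Deadline-Monotonic Partitioning**
>
> For $j=1,\dots,N$:
> 1. If the test accepts $\tau_j$ on some allocated processor, assign $\tau_j$ to such a processor, chosen by the fitting strategy.
> 2. Otherwise, allocate a new processor and assign $\tau_j$ to it.

Processors are numbered in order of allocation. Let $\mathbf T_p$ be the final task set of processor $p$, so that $p$ holds $\mathbf T_p^{<j}$ when $\tau_j$ is considered. A *fitting strategy* is any rule for the choice in Step 1. It may be randomized, inspect the whole input, and use unlimited time. *First-fit* chooses the accepting processor with the smallest number.

**Definition 3.** A test is *admissible* if the following two properties hold whenever Algorithm 1 offers a task $\tau_j$ to a processor that holds $\mathbf X$.

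- If the test accepts, then $\mathbf X\cup\{\tau_j\}$ is feasible.
- The test accepts if
$$C(\mathbf X)+U(\mathbf X)D_j\le s_j\qquad\text{and}\qquad U(\mathbf X)+u_j\le1.\tag{1}$$

Condition (1) is the linear test of [10] for deadline-monotonic fixed-priority scheduling. It preserves feasibility: $\tau_j$ adds no demand for $t<D_j$, and for $t\ge D_j$ the total demand is at most
$$C(\mathbf X)+U(\mathbf X)t+C_j+u_j(t-D_j)\le t.$$
Thus the linear test, the exact test for deadline-monotonic priorities, and the exact EDF test are admissible. So is the EDF test used in [1, 6], which replaces each term $u_iD_j$ in (1) by the smaller term $u_i(D_j-D_i)$.

## 4 Upper Bounds for First-Fit

**Theorem 4.** *For every arbitrary-deadline task set and every admissible test, Algorithm 1 with first-fit allocates*
$$O\big(M^*\cdot\min\{N^{1/3},\ M^*,\ f(\kappa)\}\big)$$
*processors. The hidden constant is absolute.*

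Throughout this section, we fix a first-fit run and an optimal partition, and write $M=M^*$. The proof walks backwards from the last processor, in steps of $O(M)$ processors. Each step increases the relative slack of the current task and decreases a rank defined by the optimal partition. Bounding the number of steps gives the theorem.

### 4.1 Reduction to Tasks with Small Slack

We use only one property of first-fit: each task was rejected by all processors that precede its own. This property survives if we delete processors, together with their tasks, from the analysis. The first two deletions below use the same counting as the $2/(1-\gamma)$ bound in [6].

**Lemma 5.** *One can delete at most $11M$ processors so that every remaining processor has utilization at most $1/2$, and every remaining task $\tau_j$ has a constrained deadline and satisfies $1/(4\kappa)\le\rho_j<1/4$.*

**Proof.** Since $U(\mathbf T)\le M$, at most $2M$ processors have utilization above $1/2$. Delete them. The second inequality of (1) now holds for every remaining task and processor. Hence, if $\tau_j$ remains and a remaining processor $p$ precedes the processor of $\tau_j$, then
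$$C(\mathbf T_p^{<j})+U(\mathbf T_p^{<j})D_j>s_j.\tag{2}$$

Next, consider the last remaining processor $q$ that holds a task $\tau_j$ with $\rho_j\ge1/4$, if there is one. Applying Lemma 2 to the parts of the optimal partition gives $C(\mathbf T^{<j})\le MD_j$. The left-hand sides of (2) therefore sum to at most $2MD_j$, while each exceeds $D_j/4$. So fewer than $8M$ remaining processors precede $q$. Delete these and $q$.

Every remaining task $\tau_i$ now has $\rho_i<1/4$. Consequently $T_i\ge2C_i>D_i$ and $u_i>3/(4\lambda)$.

Finally, take the first remaining task of each part of the optimal partition, and delete the at most $M$ processors that hold these tasks. Every surviving task $\tau_j$ shares its part with one of these tasks $\tau_i$, where $i<j$. Lemma 2 for $\{\tau_i,\tau_j\}$ gives $\rho_j\ge u_i/2>1/(4\lambda)$. Also $\rho_j\ge1-\gamma$ by definition. ∎

Suppose that $P'$ processors remain. If $P'=0$, Theorem 4 holds. Otherwise, let $d=2N/P'\ge2$, and also delete every processor that holds more than $d$ tasks. This leaves $P\ge P'/2$ processors. Hence
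$$\text{first-fit allocates at most }11M+2P\text{ processors},\qquad\text{and}\qquad d\le2N/P.\tag{3}$$

In the rest of this section and in the Appendix, only the remaining processors and tasks are considered. We number these processors $1,\dots,P$ in their original order and write $p(j)$ for the processor of $\tau_j$.

The $M$ parts of the optimal partition, restricted to the remaining tasks, are called *groups*. If $\tau_j$ belongs to group $\mathbf G$, define
$$v_j=U(\mathbf G^{<j})\qquad\text{and}\qquad I_j=(s_j/2,\,D_j].$$

**Lemma 6.**

1. *Every task satisfies $v_j\le2\rho_j$.*
2. *Every point lies in the intervals $I_j$ of at most two tasks from each group.*
3. *Let $\mathbf Y$ be a set of tasks from at most $k$ groups, with $v_i\le y$ for all $\tau_i\in\mathbf Y$. For $z>0$, at most $k(1+y/z)$ processors $p$ satisfy $U(\mathbf T_p\cap\mathbf Y)>z$.*

**Proof.** Part 1 follows from Lemma 2.

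For Part 2, let $i<j<l$ be indices in one group. Lemmas 2 and 5 give
$$D_i<\tfrac43C_i\le\tfrac43s_j<\tfrac49C_j\le\tfrac49s_l.$$
Thus $I_i$ and $I_l$ are disjoint.

For Part 3, set aside the last task of $\mathbf Y$ in each group. These tasks occupy at most $k$ processors. The other tasks of $\mathbf Y$ have total utilization at most $y$ per group, so they contribute more than $z$ to at most $ky/z$ processors. ∎

### 4.2 Reasons for Rejection

Let $p<p(j)$. We call $p$ *heavy for* $\tau_j$ if $U(\mathbf T_p^{<j})>\rho_j/2$, and *light for* $\tau_j$ otherwise. We say that $p$ *blocks* $\tau_j$ if the deadline of the last task of $\mathbf T_p^{<j}$ lies in $I_j$.

**Lemma 7.** *Every processor that is light for $\tau_j$ blocks $\tau_j$. At most $18M$ processors are light for $\tau_j$.*

**Proof.** If $p$ is light, then (2) gives $C(\mathbf T_p^{<j})>s_j/2$. By Lemma 2, the last deadline in $\mathbf T_p^{<j}$ exceeds $s_j/2$. It is also at most $D_j$, so $p$ blocks $\tau_j$.

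For the second claim, we use the following theorem [15]: in any vertex order, first-fit coloring of an interval graph with clique number $\omega$ uses at most $8\omega$ colors.

Let $a=s_j/2$. By Lemma 6(2), at most $2M$ processors hold a task whose interval contains $a$. Let $\mathbf L$ consist of the processors that are light for $\tau_j$ and hold no such task. For $p\in\mathbf L$, define
$$\mathbf J_p=\{\tau_i\in\mathbf T_p^{<j}:D_i>a\}.$$
This set is nonempty because $p$ blocks $\tau_j$.

Let $\tau_i\in\mathbf J_p$. Since $D_i>a$ and $a\notin I_i$, we have $s_i\ge s_j$. Together with $D_i\le D_j$, this gives $\rho_i\ge\rho_j$. Hence every $p'\in\mathbf L$ with $p'<p$ is light for $\tau_i$, and so blocks $\tau_i$. The blocking task has its deadline in $I_i\subseteq(a,\infty)$ and therefore belongs to $\mathbf J_{p'}$. Thus $I_i$ meets the interval of a task in $\mathbf J_{p'}$.

Now take the connected components of $\bigcup_{\tau_i\in\mathbf J_p}I_i$ for each $p\in\mathbf L$, and present them to first-fit coloring in increasing order of $p$. Components for the same processor are disjoint, and each meets a component for every preceding processor in $\mathbf L$. So exactly $|\mathbf L|$ colors are used. The clique number is at most $2M$ by Lemma 6(2). Therefore $|\mathbf L|\le16M$. ∎

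### 4.3 Ranks and Windows

A group $\mathbf G$ is *closed for* $\tau_j$ if $U(\mathbf G^{<j})>2\rho_j$. Let $\mathbf B_j$ be the set of groups closed for $\tau_j$, and call $h_j=|\mathbf B_j|$ the *rank* of $\tau_j$. A task's own group is not closed for it, so $0\le h_j\le M-1$.

**Lemma 8.** *If $i<j$ and $v_i>2\rho_j$, then $\rho_i>\rho_j$ and $\mathbf B_i\subseteq\mathbf B_j$, and the group of $\tau_i$ belongs to $\mathbf B_j\setminus\mathbf B_i$. In particular, $h_i<h_j$.*

**Proof.** We have $2\rho_j<v_i\le2\rho_i$. All claims follow because $U(\mathbf G^{<i})\le U(\mathbf G^{<j})$ for every group $\mathbf G$. ∎

Let $\tau_b$ be a task with $p(b)>55M$. Its *window* consists of the $55M$ processors immediately before $p(b)$. A task $\tau_i$ in this window with $i<b$ is *marked* if $v_i>2\rho_b$, and *unmarked* otherwise. By Lemma 8, a marked task has smaller rank and larger relative slack than $\tau_b$. The next lemma quantifies this progress.

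**Lemma 9.** *The window of $\tau_b$ contains a marked task. Let $g=\max(h_b-h_i)$ and $\beta=\max\rho_i/\rho_b$, where both maxima range over the marked tasks $\tau_i$. Then*
$$M\le18\,g\beta^2\qquad\text{and}\qquad M\le181\,d\,g^2.$$

The proof is in the Appendix. It selects $M$ processors of the window and divides their marked tasks into phases, each of which involves at most $g$ groups. A new phase requires many new tasks elsewhere in the window, and it doubles a utilization threshold. There are therefore few phases, which forces $g$ to be large unless $d$ and $\beta$ are.

**Proof of Theorem 4.** Start at any task on processor $P$. As long as the current task lies on a processor with number greater than $55M$, move to a marked task in its window. Each step lowers the processor number by at least $1$ and at most $55M$. If the walk takes $R$ steps, then
$$P\le55M(R+1).\tag{4}$$
The rank strictly decreases along the walk, and the relative slack increases. We use two rules for choosing the marked task.

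*First rule.* Always choose a marked task of minimum rank. Since ranks lie in $\{0,\dots,M-1\}$, we have $R+1\le M$, and hence $P\le55M^2$.

By Lemma 9, each step also lowers the rank by at least $\sqrt{M/(181d)}$. Thus
$$R+1\le\sqrt{181dM}+1\le15\sqrt{dM}.$$
Writing $x=P/M$, we obtain from (3) and (4) that
$$x^2\le825^2\,dM\le825^2\cdot\frac{2N}{x}.$$
Therefore $P\le111\,N^{1/3}M$.

*Second rule.* Let $\ell=\log\max\{\kappa,16\}$ and $A=\ell^{1/3}>1$. If $\beta\ge A$, choose a marked task of maximum relative slack. Otherwise, choose one of minimum rank.

Relative slacks lie in $[1/(4\kappa),1/4)$, so there are at most $\ell/\log A$ steps of the first kind. By Lemma 9, a step of the second kind lowers the rank by at least $M/(18A^2)$, so there are at most $18A^2$ of them. Hence
$$R\le\frac{3\ell}{\log\ell}+18\,\ell^{2/3}=O(f(\kappa)),$$
and (4) gives $P=O(f(\kappa)M)$.

Substituting the three bounds on $P$ into (3) proves the theorem. ∎

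## 5 Lower Bounds for Every Fitting Strategy

The following instances leave the strategy no useful choice. Tasks of negligible utilization first occupy all usable processors. The next tasks need new processors, and their utilization makes those processors useless in all later stages.

**Theorem 10.** *For all integers $K\ge2$ and $L\ge1$, there is a constrained-deadline task set with integer parameters, distinct deadlines, and*
$$N=\frac{LK^2(K+1)}2,\qquad M^*\le L(2K-1),\qquad\frac1{1-\gamma}=(8K)^K,\qquad\lambda\le4K^2(8K)^K,$$
*on which Algorithm 1 allocates exactly $LK^2$ processors, for every fitting strategy and every admissible test.*

**Proof.** Let $\sigma_q=(8K)^{-q}$ and $\Delta=4/\sigma_K$. There are $K$ *stages* $q=1,\dots,K$, each with $K$ *rounds* $n=1,\dots,K$. Round $(q,n)$ has number $a=(q-1)K+n$. It consists of $L(n-1)$ *fillers* followed by $L$ *openers*. The $i$-th task of the round has the following parameters.

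- Its deadline is $D=(LK+i)\Delta^a$.
- Its execution time is $C=(1-\sigma_q)D$, so its relative slack is $\sigma_q$.
- Its period is $C/u$, where $u=\sigma_K/(4K^2)$ for a filler and $u=\sigma_q/(2K)$ for an opener.

All parameters are integers, and each ratio of period to deadline lies in $(1,4K^2/\sigma_K]$. The claims about $N$, $\gamma$, and $\lambda$ follow. The deadlines of round number $a$ lie in $(LK\Delta^a,2LK\Delta^a]$, so the tasks are considered in the order listed.

A task $\tau_j$ of round $(q,n)$ has three properties.

**(a)** *It cannot share a processor with another task of its round.* Since $\sigma_q\le1/16$, all execution times in the round exceed $\frac{15}{16}LK\Delta^a$, while all slacks are at most $\frac18LK\Delta^a$. Apply Lemma 2.

**(b)** *It cannot share a processor with an opener of an earlier stage.* Such an opener has utilization at least $\sigma_{q-1}/(2K)=4\sigma_q>2\rho_j$. Apply Lemma 2 again.

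**(c)** *It satisfies (1) for every feasible set $\mathbf X$ of tasks from earlier rounds with $U(\mathbf X)\le\sigma_q/2$.* Indeed, Lemma 2 gives
$$C(\mathbf X)\le2LK\Delta^{a-1}=\tfrac12\sigma_KLK\Delta^a\le s_j/2.$$
Moreover, $U(\mathbf X)D_j\le s_j/2$ and $U(\mathbf X)+u_j\le1$.

*The algorithm.* We show by induction on the rounds that a processor is allocated for every opener and for no filler. Suppose that this holds before round $(q,n)$. By (b), the processors allocated in earlier stages reject every task of this round.

The other $L(n-1)$ processors each hold one opener of stage $q$ and, by (a), at most $K^2$ fillers. The utilization of each is therefore at most
$$\frac{\sigma_q}{2K}+\frac{\sigma_K}{4}\le\frac{\sigma_q}2.$$
By (a) and (c), such a processor accepts a task of the round if and only if it has not yet received one. Whatever the strategy does, the $L(n-1)$ fillers go to these $L(n-1)$ processors, one to each. Every opener is then rejected by all allocated processors. This completes the induction, so $LK^2$ processors are allocated in total.

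*A better partition.* For each $i\le L(K-1)$, put the $i$-th fillers of all rounds that have one on a common processor. Its utilization is at most $\sigma_K/4$. For each stage $q$ and each $i\le L$, put the $i$-th openers of the $K$ rounds of that stage on a common processor. Its utilization is $\sigma_q/2$.

By (c) and induction, every task satisfies (1) when it is added to its processor. The partition is therefore feasible, and it uses $L(K-1)+LK$ processors. ∎

**Corollary 11.** *Fix an admissible test. The worst-case approximation factor of Algorithm 1 with first-fit, and the best worst-case factor attainable by any fitting strategy, are both*

- *$\Theta(n^{1/3})$ on task sets with $N\le n$;*
- *$\Theta(m)$ on task sets with $M^*\le m$;*
- *$\Theta(f(x))$ on task sets with $\lambda\le x$, for $x\ge16$;*
- *$\Theta(f(x))$ on task sets with $\gamma\le1-1/x$, for $x\ge16$.*

*This holds for constrained and for arbitrary deadlines. The last two bounds also hold for the asymptotic factor.*

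**Proof.** The upper bounds follow from Theorem 4, because $f$ is nondecreasing. The instances of Theorem 10 force a ratio greater than $K/2$.

For $L=1$, these instances have $N\le K^3$ and $M^*<2K$, which gives the first two lower bounds. For the others, take the largest $K$ with $4K^2(8K)^K\le x$. Then $K=\Omega(f(x))$, and letting $L$ grow makes any additive term negligible. When the parameter is too small to allow $K\ge2$, the trivial lower bound of $1$ suffices. ∎

With a fixed-priority test, Corollary 11 remains true if the benchmark is the best partition under deadline-monotonic priorities. That optimum is at least $M^*$, and the partition in Theorem 10 passes the fixed-priority test (1).

## 6 Concluding Remarks

This paper determines, up to constant factors, the worst-case performance of the best fitting strategy for deadline-monotonic packing, in each of the four parameters of Table 1. First-fit attains all four bounds at once, already with a polynomial-time test. The constants in Theorem 4 are large and have not been optimized, so the bounds of [6] remain numerically better when $\lambda$ or $1/(1-\gamma)$ is small.

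Theorem 10 concerns Algorithm 1 and is not a hardness result for the packing problem. It shows that a greedy algorithm with an admissible test can achieve a factor of $o(N^{1/3})$ only by changing the order of the tasks, or by sometimes allocating a new processor for a task that fits on an existing one.

## Appendix

### Proofs related to Section 4

**Proof of Lemma 9.** Let $\theta=\rho_b>0$, and let $\mathbf W$ be the window of $\tau_b$.

**Step 1: selecting processors.** By Lemma 7, at most $18M$ processors of $\mathbf W$ are light for $\tau_b$. Every unmarked task has $v_i\le2\theta$. By Lemma 6(3), unmarked tasks therefore contribute utilization more than $\theta/4$ to at most $9M$ processors.

At least $28M$ processors of $\mathbf W$ are of neither kind. On each of them,
$$\text{the unmarked utilization is at most }\theta/4,\quad\text{and the marked utilization exceeds }\theta/4.\tag{5}$$
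In particular, marked tasks exist, and Lemma 8 gives $g\ge1$ and $\beta>1$. Let $\mathbf W_0$ be the first $27M$ of these processors, and let $\mathbf W_1$ be the next $M$. Let $\mathbf Z$ be the set of marked tasks on $\mathbf W_1$.

**Step 2: phases.** For an index $t\le b$, let $y(t)$ be the $(g+1)$-st smallest of the values $U(\mathbf G^{<t})$ for $\mathbf G\in\mathbf B_b$, counted with multiplicity. If $|\mathbf B_b|\le g$, set $y(t)=\infty$. The function $y$ is nondecreasing.

For a marked task $\tau_i$, Lemma 8 gives $|\mathbf B_b\setminus\mathbf B_i|=h_b-h_i\le g$. So at most $g$ groups in $\mathbf B_b$ satisfy $U(\mathbf G^{<i})\le2\rho_i$, and
$$2\theta<v_i\le2\rho_i<y(i).\tag{6}$$
Since $y$ is nondecreasing and unmarked tasks have $v_i\le2\theta$, it follows that
$$\text{if }\tau_t\text{ is marked, then }v_i<y(t)\text{ for all tasks }\tau_i\text{ on }\mathbf W\text{ with }i\le t.\tag{7}$$

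Divide $\mathbf Z$, in index order, into *phases*. The first task of $\mathbf Z$ starts the first phase. If a phase starts with $\tau_t$, the next phase starts with the first later task $\tau_{t'}\in\mathbf Z$ that has $v_{t'}\ge y(t)$, if there is one.

Consider a task $\tau_j$ in the phase that starts with $\tau_t$. Its group $\mathbf G$ belongs to $\mathbf B_b$ by Lemma 8, and $U(\mathbf G^{<t})\le v_j<y(t)$. At most $g$ groups have both properties. Hence *each phase involves at most $g$ groups*. If there are $E$ phases, then $\mathbf Z$ involves at most $gE$ groups.

**Step 3: the number of phases.** We show that
$$E\le8d\qquad\text{and}\qquad E\le2\beta.\tag{8}$$
Both bounds are clear for $E=1$. Otherwise, let $\tau_t$ and $\tau_{t'}$ start consecutive phases. Then $y(t)$ is finite, and we have two estimates.

- By (7) and Lemma 6(3), at most $5M$ processors $p\in\mathbf W_0$ satisfy $U(\mathbf T_p^{<t})>y(t)/4$.
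- At least $9M$ processors $p\in\mathbf W_0$ satisfy $U(\mathbf T_p^{<t'})>y(t)/4$. Indeed, all $27M$ processors of $\mathbf W_0$ precede $p(t')$, at most $18M$ are light for $\tau_{t'}$, and $\rho_{t'}/2\ge v_{t'}/4\ge y(t)/4$.

So $\mathbf W_0$ receives at least $4M$ tasks with indices in $[t,t')$. It holds at most $27Md$ tasks in total. Thus $E\le1+27d/4\le8d$.

We also have $y(t')\ge2y(t)$. This is trivial if $y(t')=\infty$. Otherwise, combine the second estimate with (7) for $t'$ and with Lemma 6(3) to get
$$9M\le M\Big(1+\frac{4y(t')}{y(t)}\Big).$$

Let $t_1<\dots<t_E$ be the indices that start the phases. By (6) and this doubling,
$$2^{E-2}\cdot2\theta<y(t_{E-1})\le v_{t_E}\le2\rho_{t_E}\le2\beta\theta.$$
Hence $E\le2^{E-1}<2\beta$, which proves (8).

**Step 4: the first inequality.** Every task of $\mathbf Z$ has $v_i\le2\beta\theta$. By (5), these tasks contribute more than $\theta/4$ to each of the $M$ processors in $\mathbf W_1$. Lemma 6(3) and (8) give
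$$M\le gE(1+8\beta)\le18\,g\beta^2.$$

**Step 5: the second inequality.** On each processor of $\mathbf W_1$, choose a marked task of minimum rank as its *representative*. The representatives have ranks in $\{h_b-g,\dots,h_b-1\}$. So there is a set $\mathbf S\subseteq\mathbf W_1$ of $n\ge M/g$ processors whose representatives all have the same rank.

Consider the $n(n-1)/2$ pairs $p<q$ in $\mathbf S$. By Lemma 7, in each pair $p$ is heavy for the representative of $q$ or blocks it. We count the two kinds of pairs separately.

*Heavy pairs.* Fix $q\in\mathbf S$ with representative $\tau_j$. Every marked task $\tau_i$ on $\mathbf S$ has $h_i\ge h_j$. If $i<j$, Lemma 8 therefore implies $v_i\le2\rho_j$.

Suppose that $p\in\mathbf S$ is heavy for $\tau_j$. Its unmarked utilization is at most $\theta/4<\rho_j/4$, so the marked tasks in $\mathbf T_p^{<j}$ have total utilization above $\rho_j/4$. Apply Lemma 6(3) to the marked tasks on $\mathbf S$ that precede $\tau_j$, with $k=gE$, $y=2\rho_j$, and $z=\rho_j/4$. It shows that there are at most $9gE$ such processors $p$.

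*Blocking pairs.* Fix $p\in\mathbf S$. Label each representative $\tau_j$ that $p$ blocks with a pair: its phase, and the last task of $\mathbf T_p^{<j}$. Both coordinates are nondecreasing in $j$, and they take at most $E$ and $d$ values, respectively. Hence at most $E+d$ labels occur.

Representatives with the same label come from at most $g$ groups, and their intervals all contain the deadline of the task in the label. By Lemma 6(2), there are at most $2g$ of them. So $p$ blocks at most $2g(E+d)$ representatives.

Adding the two counts gives
$$\frac{n(n-1)}2\le n\cdot9gE+n\cdot2g(E+d).$$
By (8), it follows that $n\le1+22gE+4gd\le181\,gd$. Since $n\ge M/g$, we conclude that $M\le181\,d\,g^2$. ∎
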